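# Recovering an Agent's MDP from Its Induced Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

When resources enable actions in a Markov decision process (MDP), the MDP induces a utility function over resource bundles. We ask how much of the MDP this function determines. We consider $n$ states, each of which is a possible initial state and has one free action, and $m$ paid actions that need one resource each. Suppose every state has at least two paid actions. Then, for every transition function and almost every reward function under which these actions are useful, the values of $nm+1$ bundles of at most two resources determine all $2^m$ values, and no smaller number of queries suffices. These values also determine the MDP, exactly up to the encryption of Dolgov and Durfee and reward shaping. Under simple structural conditions they determine the transitions, rewards, initial distribution and discount factor outright. With one paid action per state and $n\ge6$, the only further ambiguity for generic MDPs is time reversal.

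## 1. Introduction

A bidder in a combinatorial auction often values resources for the plans they make possible. Dolgov and Durfee (2006) modeled such a bidder by an MDP whose actions require resources, and designed an auction in which the MDP is the bid. This avoids listing exponentially many bundles, but it exposes the bidder's model of its business. They therefore let the bidder disguise its linear program (LP) by a change of coordinates. The auctioneer still learns the bidder's preferences, while the transitions and rewards are meant to stay hidden.

This raises a question that comes before the choice of any encryption: *what do the preferences themselves reveal about the MDP?* Each bundle value is one number, in which unknown rewards and unknown dynamics are mixed over an infinite horizon. One might expect the two to be impossible to separate.

Our main result is that they can be separated when actions are purchased individually. Two MDPs that meet a nondegeneracy condition induce the same preferences if and only if they differ by the Dolgov–Durfee transformation and potential-based reward shaping. With shaping added, their encryption is thus the best possible. However, it often hides very little. The proof gives an elicitation algorithm with exactly the optimal number of queries, based on a linear identity among the returns of four neighboring policies.

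Polynomial elicitation by value queries is known for read-once formulas (Zinkevich, Blum, & Sandholm, 2003) and for utilities with interactions of bounded order (Conitzer, Sandholm, & Santi, 2005). Our utilities come from arbitrary transition graphs and can have interactions of every order, yet pairs determine them. Weaknesses of particular LP disguises are also known (Bednarz, Bean, & Roughan, 2009; Laud & Pankova, 2013). The leakage we find applies to every encoding that conveys the preferences.

Related identification results start from richer data. Rewards have been identified up to shaping and similar transformations when the dynamics are given (Skalse et al., 2023). Dynamics have been recovered from behavior on many known goals (Richens et al., 2025) and from vectors of absorption probabilities (Gupta & Hsu, 2017). Pemmasani (2026) studies what the law of a chain's occupation times determines, and also encounters time reversal. The closest algebraic precedent is the recovery of a matrix from its principal minors (Loewy, 1986; Chatterjee et al., 2024). We observe only a quotient of two unknown minors for each bundle, so those results do not apply.

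Section 2 fixes notation, and Section 3 presents the agent model. Section 4 contains the recovery theorems and their consequences for privacy. Section 5 discusses extensions and limits. The proofs are collected in Appendix A.

## 2. Markov Decision Processes

An MDP has a set $\mathcal S$ of $n\ge2$ states, an initial distribution $\alpha$, and a discount factor $\gamma\in(0,1)$. Each of its finitely many actions $a$ belongs to one state $s(a)$, earns reward $r_a$, and leads to state $t$ with probability $p(t|a)$. Define the flow matrix $A$ by
$$A_{ta}=[t=s(a)]-\gamma\,p(t|a).$$
The optimal expected discounted reward is the value of the LP
$$\max\ r^\top x\quad\text{subject to}\quad Ax=\alpha,\quad x\ge0. \tag{1}$$
A stationary deterministic policy selects $n$ linearly independent columns of $A$. The solution of $Ax=\alpha$ supported on them is its *occupation measure*, and $r^\top x$ is its *return*. Some such policy is optimal (Puterman, 1994).

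Two MDPs $M,M'$ with the same states and actions are **equivalent** if
$$A'=GAD,\qquad \alpha'=G\alpha,\qquad r'^\top=(r^\top+\varphi^\top A)D \tag{2}$$
for an invertible matrix $G$, a positive diagonal matrix $D$, and a vector $\varphi$ with $\varphi^\top\alpha=0$. Their discount factors may differ. With $\varphi=0$, this is the encryption of Dolgov and Durfee (2006, Section 4.4). The term $\varphi^\top A$ is potential-based shaping (Ng, Harada, & Russell, 1999).

**Example 1** *A carrier starts in city $s$ or $t$ with equal probability, and $\gamma=1/2$. In $s$, it can haul a load to $t$ (action $a_1$, reward 6) or work locally ($a_2$, reward 2). In $t$, it can haul a load to $s$ ($b_1$, reward 12) or work locally ($b_2$, reward 4). Each of these actions needs its own license. The carrier can also stay where it is and earn nothing.* □

## 3. Agent Model: Default and Paid Actions

Each state $s$ has one *default* action $0_s$, which needs no resources, and a nonempty set $E_s$ of *paid* actions. Let $E=\bigcup_sE_s$ and $m=|E|$.

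A *plan* is a set $T\subseteq E$ with at most one action per state. It stands for the policy that uses $T$ and takes default actions elsewhere. We write $U(T)$ for its return and $x_T(s)$ for its occupation of state $s$, omitting braces from small sets. We assume the following.

1. **Separate resources.** Each paid action requires one resource of its own. A bundle is then a set $z\subseteq E$, and its utility is
$$f(z)=\max\{U(T):T\subseteq z\text{ is a plan}\}.$$
2. **Full support.** We have $\alpha(s)>0$ for all $s$, and hence $x_T(s)>0$.
3. **Useful actions.** We have $U(T')<U(T)$ whenever $T'\subsetneq T$ and $T$ is a plan of size at most two. Thus $f(T)=U(T)$ for these plans.

As in Theorem 1 of Dolgov and Durfee (2006), capacity constraints play no part in $f$. An observer knows the sets $E_s$ and may make *value queries*, each of which returns $f(z)$ for a chosen $z$. The observer does not know $p$, $r$, $\alpha$ or $\gamma$.

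We call the MDP **idle** if each default action stays in place with zero reward and each paid action has positive reward, as in Example 1. In an idle MDP, adding an action to a plan raises the value of its state from zero and lowers no other value. Assumption 3 then holds for plans of every size.

The **signature** of an MDP consists of the $nm+1$ numbers
$$U_0=U(\varnothing),\qquad g_a=U(a)-U_0,\qquad c_{ta}=1-\frac{x_a(t)}{x_\varnothing(t)}\qquad(a\in E,\ t\ne s(a)).$$
Setting $c_{s(a),a}=1$ completes an $n\times m$ matrix $C$, which does not depend on the rewards. For a plan $T$, let $C_T$ be the square submatrix with columns $a\in T$ and corresponding rows $s(a)$.

**Lemma 1** *For every plan $T$, the matrix $C_T$ is invertible, $C_T^{-1}\mathbf 1>0$, and*
$$U(T)=U_0+g_T^\top C_T^{-1}\mathbf 1. \tag{3}$$
*For every bundle $z$,*
$$f(z)=U_0+\max\{g^\top y:\ Cy\le\mathbf 1,\ y\ge0,\ y_a=0\text{ for }a\notin z\}. \tag{4}$$
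*Two MDPs are equivalent if and only if they have the same signature.*

**Proof:** Given in Appendix A.1. □

For an idle MDP, the flow equations give $U_0=0$ and, for $a\in E_s$ and $t\neq s$,
$$g_a=\frac{\alpha(s)\,r_a}{1-\gamma p(s|a)},\qquad c_{ta}=-\frac{\alpha(s)}{\alpha(t)}\cdot\frac{\gamma p(t|a)}{1-\gamma p(s|a)}. \tag{5}$$

## 4. Recovering the MDP from Bids

The empty bundle and the singletons reveal $U_0$ and $g$. The task is to find $C$, which describes state occupations that the observer never sees.

### 4.1 Elicitation from Pairs

Let $a\in E_s$ and $b\in E_t$, with $s\ne t$. Put $u=c_{ta}$, $w=c_{sb}$ and $\Delta=U(a,b)-U_0$. We have $u,w<1$, so the positivity in Lemma 1 gives $uw<1$. Equation (3) becomes
$$\Delta=\frac{g_a(1-w)+g_b(1-u)}{1-uw}, \tag{6}$$
and therefore
$$\Delta-g_a=\frac{(1-u)(g_b-wg_a)}{1-uw},\qquad \Delta-g_b=\frac{(1-w)(g_a-ug_b)}{1-uw}. \tag{7}$$
Dividing these equations by $1-u$ and $1-w$, respectively, and adding them gives
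$$(\Delta-g_a)\,X+(\Delta-g_b)\,Y=\Delta,\qquad\text{where }X=\frac{x_\varnothing(t)}{x_a(t)},\quad Y=\frac{x_\varnothing(s)}{x_b(s)}. \tag{8}$$

This equation is linear, and its coefficients are observable. Moreover, $X$ does not depend on the choice of $b\in E_t$, and $Y$ does not depend on the choice of $a\in E_s$.

Suppose every state has at least two paid actions, and fix an order on each $E_s$. The first two actions $a_1,a_2\in E_s$ and $b_1,b_2\in E_t$ give four equations (8) in four unknowns $X_1,X_2,Y_1,Y_2$. We call the MDP **regular** if, for every pair of states, either this system is nonsingular or the true values are $X_1=X_2=Y_1=Y_2=1$.

**Theorem 1** *Suppose $|E_s|\ge2$ for all $s$.*

*(a) For every $p,\alpha,\gamma$, the rewards satisfying Assumption 3 form a nonempty open set. Those outside a proper algebraic subset give regular MDPs.*

*(b) There is a fixed list of $nm+1$ bundles, each of size at most two, whose values yield the signature of any regular MDP in $O(nm)$ arithmetic operations.*

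*(c) Two regular MDPs induce the same utility function if and only if they are equivalent. If both MDPs are idle, it suffices that one be regular.*

**Proof:** Given in Appendix A.2. □

The theorem places no condition on the transitions, which may be sparse or deterministic. Once the signature is known, (4) gives the value of any bundle in polynomial time.

**Example 2** *The carrier of Example 1 values $a_1,a_2,b_1,b_2$ at $3,2,6,4$. It values the pairs $a_1b_1$, $a_1b_2$, $a_2b_1$, $a_2b_2$ at $18,9,9,6$. The equations are*
$$15X_1+12Y_1=18,\quad 6X_1+5Y_2=9,\quad 7X_2+3Y_1=9,\quad 4X_2+2Y_2=6.$$
*Their unique solution is $X_1=Y_1=2/3$ and $X_2=Y_2=1$. By (5), an observer who knows that the MDP is idle concludes that $a_1$ and $b_1$ can move the carrier, while $a_2$ and $b_2$ cannot.* □

Geometrically, (8) says that $\Delta$ is the slope of the line through $(X,g_aX)$ and $(1-Y,-g_bY)$. Counting the defaults, we are reconstructing a drawing of $K_{3,3}$ from its edge directions. This is a classical rigidity problem (Bolker & Roth, 1980), although our proof does not use that theory.

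The number of queries cannot be reduced.

**Theorem 2** *Suppose $|E_s|\ge2$ for all $s$. Any deterministic procedure that determines $f$ for all regular MDPs needs $nm+1$ value queries in the worst case, even if it is adaptive and knows $\alpha$ and $\gamma$. For regular idle MDPs, the exact number is $nm$.*

**Proof:** Given in Appendix A.3. □

### 4.2 Single Paid Actions and Time Reversal

If each state has only one paid action, a pair of states gives one equation in two unknowns. Larger bundles help, but they cannot remove all ambiguity.

Consider an idle MDP whose paid actions form an irreducible chain $p(t|s)$ with rewards $r_s$ and stationary distribution $\mu$. Let $\bar r=\sum_s\mu(s)r_s$. The **time reversal** of this MDP is the idle MDP with the same discount factor and
$$p^*(t|s)=\frac{\mu(t)p(s|t)}{\mu(s)},\qquad \alpha^*(s)=\frac{\mu(s)r_s}{\bar r},\qquad r^*_s=\frac{\bar r\,\alpha(s)}{\mu(s)}.$$
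Index paid actions by their states. By (5), the signature of the reversal is
$$U_0^*=U_0,\qquad g^*=g,\qquad c^*_{ts}=c_{st}\,g_s/g_t. \tag{9}$$
This change transposes $Z=C\operatorname{diag}(g)^{-1}$. Equation (3) reads $U(T)=U_0+\mathbf 1^\top Z_T^{-1}\mathbf 1$, so every bundle keeps its value.

Call an MDP **generic** if the $nm$ numbers $g_a,c_{ta}$ in its signature are algebraically independent over $\mathbb Q$. For fixed $\alpha$ and $\gamma$, almost every MDP is generic, and so is almost every idle MDP (Appendix A.3).

**Theorem 3** *Let $n\ge6$. Let $M$ be generic and satisfy Assumption 3 for plans of size at most three. Suppose that $M'$, not necessarily generic, gives the same value as $M$ to every bundle of size at most three.*

*(a) If some state has at least two paid actions, then $M'$ is equivalent to $M$.*

*(b) Otherwise, the signature of $M'$ is either that of $M$ or its reversal (9). If $M$ is idle, both possibilities occur.*

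**Proof:** Given in Appendix A.4. □

Part (b) needs a lower bound on $n$. For $2\le n\le4$ there are only $2^n-1<n^2$ nonempty bundles, so the proof of Theorem 2 gives a continuum of inequivalent MDPs with the same preferences. We leave $n=5$ open.

### 4.3 Limits of Information Privacy

For regular MDPs, the LP (4) is a compact bid that determines $f$ and is determined by $f$. It arises from (1) by the Dolgov–Durfee transformation and shaping, with the constant $U_0$ reported separately. No encoding from which bundle values can be computed reveals less.

Hiding the bid from the auctioneer does not help if the auction is repeated. Consider a Generalized Vickrey Auction with one unit of each resource, a truthful agent, and one rival. If the rival bids a large enough amount for $E\setminus z$, it pays $f(E)-f(z)$. Its own payments in $nm+1$ such auctions reveal $g$ and $C$.

It remains to see how much an equivalence class conceals. Call an MDP **unforced** if, for all $s\ne t$, some action $a$ at $s$ has $p(t|a)=0$. Every idle MDP is unforced. Call an MDP **loop-free** if $p(s(a)|a)=0$ for every paid action $a$.

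**Theorem 4** *Let $M$ and $M'$ be equivalent and unforced.*

*(a) For every action $a$ and state $t\ne s(a)$, we have $p(t|a)>0$ if and only if $p'(t|a)>0$.*

*(b) Suppose also that both are loop-free and that the transition graph of the paid actions is strongly connected. Then $\gamma'=\gamma$, $\alpha'=\alpha$ and $p'=p$, and the rewards differ only by shaping. If both are idle, then $r'=r$.*

**Proof:** Given in Appendix A.5. □

Part (a) is essentially the uniqueness of the canonical form for generalized P-matrices studied by Morris (2012). We include a short direct proof.

For a regular idle MDP satisfying (b), the recovery is explicit. Let $Q_{ss}=0$, and for $t\ne s$ let $Q_{st}$ be the average of $-c_{ta}$ over $a\in E_s$. The matrix $Q$ is nonnegative and irreducible, and (5) gives $Q\alpha=\gamma\alpha$. Thus $\gamma$ is its Perron eigenvalue and $\alpha$ is its normalized Perron vector. Equation (5) then gives $p$ and $r$.

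Dolgov and Durfee observed that infinitely many MDPs fit an encrypted bid. That remains true, but for such an agent only one of them is idle and loop-free.

## 5. Extensions, Limitations, and Conclusions

Theorem 1 allows some sharing of resources. Suppose each paid action requires a known set of resources, and no such set lies in the union of two others. Any one or two actions can then be enabled alone, which is all the proof needs.

The results also apply outside auctions. If the returns $U(T)$ can be queried directly, then Assumption 3 can be replaced by the requirement that the differences in (7) be nonzero, which holds for almost every reward. With at least three actions per state, the returns of $nm+1$ policies then determine those of all policies, and hence an optimal one.

Regularity cannot simply be dropped. With two states and all $g_a$ equal, (8) shows that bundle values depend only on the sums $X_i+Y_j$. Adding a small constant to every $X_i$ and subtracting it from every $Y_j$ changes the signature but not the preferences.

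Full support cannot be dropped either. If the carrier of Example 1 always starts in $s$, then replacing $b_1$ by local work with reward 10 changes the transition graph but no bundle value.

We have assumed exact answers to queries, and we have not treated resources that necessarily enable actions in several states at once. Both extensions are open. For individually purchased actions, however, the structure that makes MDP-induced preferences compact also lets a few small bids expose the MDP.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $A_0$ consist of the default columns of $A$, and put $B=A_0\operatorname{diag}(x_\varnothing)$. Then $B$ is invertible and $B\mathbf 1=\alpha$. For $a\in E_s$, the flow equation of the plan $\{a\}$ is
$$x_a(s)A_a+\sum_{t\ne s}x_a(t)A_{0_t}=\alpha.$$
Multiplying by $B^{-1}$ shows that $x_a(s)B^{-1}A_a$ is column $a$ of $C$.

Let $H$ be diagonal, with entry $x_\varnothing(t)$ for $0_t$ and entry $x_a(s(a))$ for each paid action $a$. Let $v$ be the value vector of the default policy. Then $r^\top-v^\top A$ vanishes on default actions and $v^\top\alpha=U_0$. Every solution of $Ax=\alpha$ satisfies $r^\top x=U_0+(r^\top-v^\top A)x$. Hence
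$$B^{-1}AH=[\,I\mid C\,],\qquad B^{-1}\alpha=\mathbf 1,\qquad (r^\top-v^\top A)H=[\,0\mid g^\top]. \tag{10}$$

Substituting $x=Hy$ turns (1), restricted to $z$, into (4), with the default coordinates as slack variables. The columns of a policy are independent, so $C_T$ is invertible. The scaled occupation measure of the plan $T$ has $y_T>0$ and $C_Ty_T=\mathbf 1$. This proves (3).

If (2) holds, then occupation measures correspond by $x'=D^{-1}x$, and $r'^\top x'=r^\top x+\varphi^\top\alpha=r^\top x$. For $t\ne s(a)$, both $x_a(t)$ and $x_\varnothing(t)$ are occupations of the action $0_t$, so their ratio is unchanged. The signatures therefore agree.

Conversely, suppose the signatures agree. Comparing (10) for the two MDPs gives (2) with
$$G=B'B^{-1},\qquad D=HH'^{-1},\qquad \varphi=G^\top v'-v.$$
Here $\varphi^\top\alpha=U_0'-U_0=0$. □

### A.2 Proof of Theorem 1

**(a)** Fix $p,\alpha,\gamma$, and hence $C$. By (10), the map $r\mapsto g$ is linear and onto. Assumption 3 consists of strict linear inequalities in $g$, and (7) shows that $g=\mathbf 1$ satisfies them.

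Fix two states $s,t$. For $i,j\in\{1,2\}$, write $g_i=g_{a_i}$, $h_j=g_{b_j}$, $u_i=c_{ta_i}$ and $w_j=c_{sb_j}$. Up to sign, the determinant of the four equations is
$$(\Delta_{11}-g_1)(\Delta_{22}-g_2)(\Delta_{12}-h_2)(\Delta_{21}-h_1)-(\Delta_{12}-g_1)(\Delta_{21}-g_2)(\Delta_{11}-h_1)(\Delta_{22}-h_2).$$
By (7), this is a positive constant, depending only on $C$, times
$$\begin{aligned}\Theta={}&(h_1-w_1g_1)(h_2-w_2g_2)(g_1-u_1h_2)(g_2-u_2h_1)\\&-(h_2-w_2g_1)(h_1-w_1g_2)(g_1-u_1h_1)(g_2-u_2h_2).\end{aligned}$$

Suppose $\Theta$ is the zero polynomial in $g_1,g_2,h_1,h_2$. By unique factorization, the two products have the same linear factors up to scalars. The only factors that can involve both $g_i$ and $h_i$ are $h_i-w_ig_i$ in the first product and $g_i-u_ih_i$ in the second. If $u_i$ or $w_i$ is nonzero, these two factors must be proportional. That forces $u_iw_i=1$, which is impossible.

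So either $u_1=u_2=w_1=w_2=0$, in which case all four unknowns equal 1, or the system is singular only on a proper algebraic set of rewards. Taking the union over pairs of states proves (a).

**(b)** Query the empty bundle and the $m$ singletons. For each unordered pair of states $s,t$, query

- $\{a,b_1\}$ for every $a\in E_s$;
- $\{a_1,b\}$ for every $b\in E_t\setminus\{b_1\}$;
- $\{a_2,b_2\}$.

These are $|E_s|+|E_t|$ bundles, so the total is $1+m+(n-1)m=nm+1$.

Solve the four equations if they are nonsingular. Otherwise set all four unknowns to 1, which is correct by regularity. Every remaining unknown occurs in a queried equation (8) together with $X_1$ or $Y_1$, and its coefficient is nonzero by Assumption 3. Finally, $c_{ta}=1-1/X$ and $c_{sb}=1-1/Y$.

**(c)** The first assertion follows from (b) and Lemma 1. For the second, let $M$ and $M'$ be idle with the same utility function, and let $M$ be regular. The two MDPs have the same linear systems.

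If one of these systems is singular, regularity of $M$ and (6) give $\Delta_{ij}=g_i+h_j$. In $M'$ we have $u'_i,w'_j\le0$ by (5), so $0<1-u_i'w_j'\le1$. Equation (6) yields
$$g_i+h_j=\Delta_{ij}\ge g_i(1-w_j')+h_j(1-u_i').$$
Since $g_i,h_j>0$, this forces $u_i'=w_j'=0$. Hence $M'$ is regular too. □

### A.3 Proof of Theorem 2

Fix $\alpha$ and $\gamma$. We first show that idle MDPs realize an open set of pairs $(g,C)$ in $\mathbb R^{nm}$. For $a\in E_s$, choose negative numbers $c_{ta}$, $t\ne s$, so close to zero that the numbers $q_t=-c_{ta}\alpha(t)/\alpha(s)$ have sum $q<\gamma$. Set
$$p(t|a)=\frac{(1-\gamma)q_t}{\gamma(1-q)}\qquad(t\ne s),$$
and put the remaining probability on $s$. Equation (5) returns the chosen $c_{ta}$, and $r_a$ can be chosen to give any $g_a>0$.

The signature is rational in $(p,r)$. It follows that any nonzero polynomial in $(g,C)$ vanishes only on a null set of MDPs, and only on a null set of idle MDPs. There are countably many polynomials over $\mathbb Q$, which proves the genericity claim of Section 4.2.

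Adding a constant to all rewards changes only $U_0$. After removing the zeros of the polynomials $\Theta$, we obtain a nonempty open set $\Omega\subseteq\mathbb R^{nm+1}$ of signatures of regular MDPs.

Choose $\sigma\in\Omega$ with algebraically independent coordinates, and suppose the procedure makes $k\le nm$ queries on it. By (3), each answer is a maximum of finitely many rational functions of the signature, all defined over $\mathbb Q$. Two such functions that agree at $\sigma$ are identical. Near $\sigma$, the $k$ answers therefore form a single rational map.

Any minor of the Jacobian of this map that vanishes at $\sigma$ vanishes identically, so its rank is constant near $\sigma$. By the constant rank theorem, its level set through $\sigma$ has positive dimension. Thus some other $\sigma'\in\Omega$ produces the same queries and answers. By Theorem 1(b), the two utility functions differ, so the procedure fails on one of them.

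For idle MDPs, the same argument in $\mathbb R^{nm}$ gives the lower bound $nm$. It is attained because $f(\varnothing)=0$ need not be queried. □

### A.4 Proof of Theorem 3

For an invertible matrix $Z$, the number $\operatorname{mag}(Z)=\mathbf 1^\top Z^{-1}\mathbf 1$ is called its *magnitude* (Leinster, 2013). We need the following result.

**Proposition 1** *Let $Z,Z'$ be complex $n\times n$ matrices with $n\ge6$, and let the entries of $Z$ be algebraically independent over $\mathbb Q$. Suppose that each principal submatrix $Z'_T$ with $1\le|T|\le3$ is invertible and satisfies $\operatorname{mag}(Z'_T)=\operatorname{mag}(Z_T)$. Then $Z'=Z$ or $Z'=Z^\top$.*

**Proof:** We show that each entry of $Z'$ depends only on the corresponding $2\times2$ block of $Z$, and then classify the possible dependencies on a triple.

*Step 1: For a $5\times5$ matrix of indeterminates, the 25 magnitudes of orders one to three are algebraically independent.*

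We show that their Jacobian determinant is nonzero. The magnitudes of order one are $1/Z_{ss}$. It therefore suffices to treat the other twenty as functions of the off-diagonal entries, with $Z=I-W$ and $W$ zero on the diagonal.

The power series $\operatorname{mag}(Z_T)=\sum_k\mathbf 1^\top W_T^k\mathbf 1$ sums the weights of all walks inside $T$. Inclusion–exclusion replaces it by the sum over walks that visit all of $T$, without changing the Jacobian determinant. It is enough that the lowest-degree parts of these series have nonzero Jacobian determinant.

Write $W=\sigma+\beta$, with $\sigma$ symmetric and $\beta$ skew-symmetric. The lowest-degree part for a pair is $2\sigma_{st}$. For a triple it is a function of $\sigma$ plus
$$2(\beta_{st}\beta_{tu}+\beta_{tu}\beta_{us}+\beta_{us}\beta_{st}).$$
At the point $\beta_{st}=t-s$, the derivative of this expression in a skew direction $\dot\beta$ is $-2(\eta_{st}+\eta_{tu}+\eta_{us})$, where $\eta_{st}=\beta_{st}\dot\beta_{st}$ is symmetric.

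Suppose all ten triangle sums of $\eta$ vanish. Adding them shows that the total of $\eta$ over all pairs is zero. The three triangles containing $\{s,t\}$ and the triangle disjoint from it sum to $2\eta_{st}$ plus this total. Hence $\eta=0$ and $\dot\beta=0$. The block triangular Jacobian is therefore nonsingular.

*Step 2: The entries of $Z'_{\{s,t\}}$ are algebraic over those of $Z_{\{s,t\}}$.*

Let $V$ be a set of five indices. The fields $\mathbb Q(Z_V)$ and $\mathbb Q(Z'_V)$ each have 25 generators, and both contain the same 25 algebraically independent magnitudes. So they have the same algebraic closure in $\mathbb C$, and the entries of $Z'_V$ are algebraically independent.

For subsets of an algebraically independent set, algebraic closure commutes with intersection. Since $n\ge6$, the five-element sets containing $\{s,t\}$ intersect exactly in $\{s,t\}$. The claim follows.

*Step 3: Coordinates on a triple.*

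Let $J$ be the all-ones matrix. For invertible $N$,
$$\det(N-\lambda J)=\det N\cdot(1-\lambda\operatorname{mag}(N)). \tag{11}$$
Fix a triple, labeled $\{1,2,3\}$. Put $d_i=Z_{ii}=Z'_{ii}$ and $\ell_{ij}=1/\operatorname{mag}(Z_{\{i,j\}})$. These six numbers are algebraically independent, and in particular distinct. Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field they generate. By (11), both $Z$ and $Z'$ satisfy
$$(Z_{ij}-\ell_{ij})(Z_{ji}-\ell_{ij})=\kappa_{ij},\qquad \kappa_{ij}=(d_i-\ell_{ij})(d_j-\ell_{ij})\ne0. \tag{12}$$
Thus opposite entries are related by a Möbius involution over $\mathbb K$, which we denote by a bar. For the pair $\{i,j\}$, it exchanges $d_i$ with $d_j$, and $\ell_{ij}$ with $\infty$. Define
$$N(\xi)=\begin{pmatrix}d_1&\xi_3&\bar\xi_2\\ \bar\xi_3&d_2&\xi_1\\ \xi_2&\bar\xi_1&d_3\end{pmatrix},\qquad \Lambda(\xi)=\frac1{\operatorname{mag}(N(\xi))}\in\mathbb K(\xi_1,\xi_2,\xi_3).$$

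Let $(z_1,z_2,z_3)=(Z_{23},Z_{31},Z_{12})$, and define $z'$ likewise. Counting transcendence degrees shows that each of these triples is algebraically independent over $\mathbb K$. By Step 2, $z_i'$ is algebraic over $\mathbb K(z_i)$, and hence $z_i$ is algebraic over $\mathbb K(z'_i)$. By hypothesis, $\Lambda(z)=\Lambda(z')$.

*Step 4: Four special values of $\xi_1$.*

For $\omega\in\mathbb K\cup\{\infty\}$, let $\Lambda_\omega(\xi_2,\xi_3)$ be the value of $\Lambda$ at $\xi_1=\omega$. For four values of $\omega$, the equation $\det(N-\lambda J)=0$ reduces to the one shown below. The first two rows follow by subtracting one column or row from another. The last two follow by taking the cofactor of the entry that tends to infinity.

| $\omega$ | Equation for $\lambda=\Lambda_\omega$ | Values of $\xi_2$ making $\Lambda_\omega$ constant in $\xi_3$, and that constant |
|---|---|---|
| $d_2$ | $(d_2-\lambda)(\xi_2-\lambda)=(d_3-\lambda)(\bar\xi_3-\lambda)$ | $d_3\mapsto d_3,\quad\infty\mapsto d_2$ |
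| $d_3$ | $(d_2-\lambda)(\bar\xi_2-\lambda)=(d_3-\lambda)(\xi_3-\lambda)$ | $d_1\mapsto d_3,\quad\ell_{31}\mapsto d_2$ |
| $\infty$ | $(d_1-\lambda)(\ell_{23}-\lambda)=(\xi_2-\lambda)(\xi_3-\lambda)$ | $d_1\mapsto d_1,\quad\ell_{23}\mapsto\ell_{23}$ |
| $\ell_{23}$ | $(d_1-\lambda)(\ell_{23}-\lambda)=(\bar\xi_2-\lambda)(\bar\xi_3-\lambda)$ | $d_3\mapsto d_1,\quad(\bar\xi_2=\ell_{23})\mapsto\ell_{23}$ |

To check the last column, solve the first and third rows:
$$\Lambda_{d_2}=\frac{d_2\xi_2-d_3\bar\xi_3}{d_2+\xi_2-d_3-\bar\xi_3},\qquad \Lambda_\infty=\frac{\xi_2\xi_3-d_1\ell_{23}}{\xi_2+\xi_3-d_1-\ell_{23}}.$$
As Möbius maps of $\bar\xi_3$ and $\xi_3$, these have determinants $(d_2-d_3)(\xi_2-d_3)$ and $(\xi_2-d_1)(\xi_2-\ell_{23})$. At $\xi_2=\infty$ they equal $d_2$ and $\xi_3$. The other two rows follow by applying bars. In particular, all four functions have degree one in $\xi_3$.

We claim that $\Lambda_\omega$ has degree two in $\xi_3$ for every other $\omega$. Set $\xi_1=\omega$ and work over the algebraic closure of $\mathbb K(\xi_2)$. Write
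$$(\xi_3-\ell_{12})\det(N-\lambda J)=R_0(\xi_3)-\lambda R_1(\xi_3),$$
where $R_0,R_1$ have degree at most two. It suffices to show that, as binary quadratic forms, they have no common zero, for then $\Lambda_\omega=R_0/R_1$ has degree two.

The coefficient of $\xi_3^2$ and the value at $\xi_3=\ell_{12}$ are, respectively,
$$(\omega-\lambda)(\xi_2-\lambda)-(\ell_{12}-\lambda)(d_3-\lambda),$$
$$\kappa_{12}\big[(\bar\omega-\lambda)(\bar\xi_2-\lambda)-(\ell_{12}-\lambda)(d_3-\lambda)\big].$$
Neither vanishes identically in $\lambda$, because $\xi_2$ is transcendental over $\mathbb K$. So neither $\infty$ nor $\ell_{12}$ is a common zero.

At any other common zero, $N$ has finite entries and $\det N=\mathbf 1^\top\operatorname{adj}(N)\mathbf 1=0$. Then $N$ or $N^\top$ has a nonzero kernel vector $y$ with $\mathbf 1^\top y=0$. Indeed, in rank two the adjugate is the outer product of a right and a left kernel vector, and in lower rank the kernel has dimension at least two. Transposition only exchanges barred and unbarred variables, so we may assume $Ny=0$.

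Put $k=\bar\omega-d_3\ne0$ and $\tau=\xi_2-d_3$. The third row of $N$, together with $\mathbf 1^\top y=0$, makes $y$ proportional to $(k,-\tau,\tau-k)$. The other two rows give
$$\bar\xi_3=d_2-\frac{(\omega-d_2)(\tau-k)}{k},\qquad \xi_3=d_1+\frac{(\bar\xi_2-d_1)(\tau-k)}{\tau}.$$
At $\xi_2=\infty$, the first expression has a pole and the second equals $\ell_{31}\ne\ell_{12}$. This contradicts (12) and proves the claim.

*Step 5: Each $z_i'$ is a Möbius function of $z_i$.*

Let $L$ and $L'$ be the algebraic closures of $\mathbb K(z_3)$ and $\mathbb K(z_1,z_2)$ in $\mathbb C$. They are algebraically independent over the algebraically closed field $\mathbb K$, and hence linearly disjoint over it. So any automorphism of $L$ over $\mathbb K(z_3)$ extends to their compositum, fixing $L'$.

Let $\tilde z$ be the image of $z_3'$ under such an automorphism. Since $\Lambda(z')=\Lambda(z)$ is fixed,
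$$\Lambda(z_1',z_2',\tilde z)=\Lambda(z_1',z_2',z_3').$$
The elements $z_1',z_2'$ are algebraically independent over $L$, so this is an identity in the first two arguments. Setting the first to $\infty$ gives $\tilde z=z_3'$, because $\Lambda_\infty$ has degree one in $\xi_3$. Thus $z_3'\in\mathbb K(z_3)$.

Exchanging $z$ and $z'$ gives $\mathbb K(z_3')=\mathbb K(z_3)$. By cyclic symmetry, $z_i'=\psi_i(z_i)$ for Möbius maps $\psi_1,\psi_2,\psi_3$ over $\mathbb K$. Consequently,
$$\Lambda(\psi_1\xi_1,\psi_2\xi_2,\psi_3\xi_3)=\Lambda(\xi_1,\xi_2,\xi_3). \tag{13}$$

*Step 6: Identifying the maps.*

Möbius substitutions preserve degrees. By (13) and Step 4, $\psi_1$ permutes the four special values. The pair $(\psi_1,\psi_2)$ therefore permutes the points $(\omega,\xi_2)$ in the table that give the constant $d_3$, and also those that give $d_2$. These two sets are
$$\{(d_2,d_3),(d_3,d_1)\}\qquad\text{and}\qquad\{(d_2,\infty),(d_3,\ell_{31})\}.$$
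There are two cases.

- The map $\psi_1$ fixes $d_2$ and $d_3$. Then $\psi_2$ fixes $d_3,d_1,\infty,\ell_{31}$, so it is the identity.
- The map $\psi_1$ exchanges $d_2$ and $d_3$. Then $\psi_2$ agrees with the bar map at those four points, so it is the bar map.

Repeating the argument cyclically shows that the three maps are all identities or all bar maps. Hence $Z'_T\in\{Z_T,Z_T^\top\}$ for every triple $T$. Two triples that share a pair make the same choice, since $Z_{st}\ne Z_{ts}$. All triples therefore make the same choice. □

We now prove the theorem. On plans of size at most three, $f$ is strictly increasing under inclusion, so $U'=f'=f=U$ there. In particular, $U_0'=U_0$ and $g'=g$.

For a plan $P$ with an action at every state, let $Z^P=C_P\operatorname{diag}(g_P)^{-1}$, and define $Z'^P$ likewise. The entries of $Z^P$ are algebraically independent. By (3) and Proposition 1, $Z'^P$ is $Z^P$ or its transpose. Two such plans that differ at one state share a nonsymmetric $2\times2$ block, so the choice is the same for all $P$.

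If no matrix is transposed, the signatures agree, and Lemma 1 gives equivalence. If all are transposed, then
$$c'_{sb}/g_b=c_{ta}/g_a\qquad\text{for all }s\ne t,\ a\in E_s,\ b\in E_t.$$
The left side does not depend on $a$. When some $|E_s|\ge2$, this contradicts genericity, which proves (a). Otherwise it is (9).

Finally, if $M$ is idle and generic, then (5) shows that its paid actions form an irreducible chain. Its time reversal realizes (9), which differs from the signature of $M$ because $Z$ is not symmetric. □

### A.5 Proof of Theorem 4

**(a)** Fix a state $t$, and let $k^\top$ be row $t$ of $G$ in (2). The entry $A'_{ta}$ has the sign of
$$k_{s(a)}-\gamma\sum_jp(j|a)k_j.$$
For actions at $t$, this entry is positive. For actions at $s\ne t$, it is nonpositive, and it is zero for at least one of them because $M'$ is unforced.

Every state thus has an action with a nonnegative entry, so $k_s\ge\gamma\min_jk_j$ for all $s$. It follows that $k\ge0$.

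Since $M$ is unforced, every $s\ne t$ has an action that avoids $t$. Its entry is nonpositive, so $k_s\le\gamma\max_{j\ne t}k_j$. Hence $k_s=0$ for all $s\ne t$.

Therefore $G$ is positive and diagonal, and $A'=GAD$ has the same zero pattern as $A$.

**(b)** For a paid action $a\in E_s$, we have $A_{sa}=A'_{sa}=1$, so $D_{aa}=1/G_{ss}$. Summing the other entries of column $a$ gives
$$\gamma'G_{ss}=\gamma\sum_tp(t|a)G_{tt}.$$
Choosing $s$ to maximize and then to minimize $G_{ss}$ shows that $\gamma'=\gamma$. The set of maximizers is then closed under paid transitions, so strong connectivity makes $G$ a scalar matrix.

Both $\alpha$ and $G\alpha$ sum to one, so $G=I$. All columns of $A$ and $A'$ sum to $1-\gamma$, so $D=I$. Thus $\alpha'=\alpha$, $p'=p$ and $r'=r+A^\top\varphi$. If both MDPs are idle, the default action at $s$ gives $(1-\gamma)\varphi_s=0$, and therefore $r'=r$. □
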